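# Exact Disaggregation for Decentralized Electric Vehicle Charging with O(T log T) Rankings

Claude

*Autonomous unpublished manuscript*

Abstract— **In the Frank-Wolfe charging protocol of Zhang, Kekatos, and Giannakis, an aggregator broadcasts rankings of $T$ time slots. Each electric vehicle (EV) computes a greedy response, only the sum of the responses is reported, and each vehicle finally charges by a convex combination of its own responses. That protocol guarantees optimality only in the limit. This paper shows that the same messages suffice for an exact solution. Given any aggregate profile, a deterministic protocol uses $\mathcal{O}(T\log T)$ rankings either to prove it infeasible or to write it as a convex combination of at most $T$ fleet responses. With the same order of rankings, it minimizes any sum of convex per-slot costs under per-slot load limits. These bounds assume exact arithmetic and depend on neither the fleet size nor the numerical data. Any protocol of this kind needs $T$ rankings in the worst case. The aggregator's computations are strongly polynomial for disaggregation and for quadratic costs. The results hold for every submodular base polytope, where they give exact Carathéodory decompositions from a nearly optimal number of greedy calls.**

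## I. Introduction

An aggregator that schedules a fleet of electric vehicles (EVs) has to choose a total load profile and split it into plans that the vehicles can follow. The second task is known as disaggregation. It is a flow problem if the aggregator holds all charging requests, but it is harder when the requests stay with the vehicles.

Decentralized protocols handle both tasks iteratively. The scheme in [1] broadcasts prices and has each vehicle solve a projection problem. Zhang, Kekatos, and Giannakis observed that a Frank-Wolfe step needs only a ranking of the $T$ time slots and the sum of the greedy responses [2], [3]. Their cost error after $k$ rounds is $\mathcal{O}(1/k)$, and faster rates hold under further assumptions [4]. These analyses do not say how many rankings an exact schedule requires.

The aggregate profiles form the base polytope of a submodular function, and the responses are its vertices [5], [6]. Disaggregation by rankings is thus the problem of computing a Carathéodory decomposition from a greedy oracle, where one call amounts to $T$ function evaluations. Testing feasibility is submodular function minimization, for which cutting planes give strongly polynomial algorithms [7]–[9]. Jiang reached $\mathcal{O}(T^2\log T)$ evaluations with exponential computation [10], and Ene and Nguyen recently attained that count in strongly polynomial time [11].

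A feasibility test does not by itself give the vehicles a schedule. Standard cutting-plane bounds for an exact decomposition depend on the bit length of the data. Combinatorial algorithms maintain a decomposition [12], [13], with $\mathcal{O}(T^5)$ evaluations in [13]. The classical reduction in [7] finds one vertex per exact line search. Even if each line search cost only one run of [11], that route would give $\mathcal{O}(T^3\log T)$ evaluations, the equivalent of $\mathcal{O}(T^2\log T)$ rankings.

This paper makes two contributions. The main one is exact disaggregation with $\mathcal{O}(T\log T)$ rankings in strongly polynomial time. To our knowledge, this is the first nearly linear bound that is independent of the data. A first pass merges slots, following the dimension reduction idea of [10]. It tests feasibility with the same evaluation count as [11], for which no novelty is claimed. The new step uses the history of the merges as a preconditioner, after which the decomposition problem has a condition number polynomial in $T$. The second contribution is that the same merging routine finds the optimal load for time-varying convex costs. Together they give an exact charging protocol whose number of rounds is within a factor $\mathcal{O}(\log T)$ of the best possible.

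Section II collects the cutting-plane tools, and Section III states the model and the results. Section IV develops the protocols, Section V proves the lower bound, and Section VI concludes.

Notation. Vectors and matrices are boldface, and sets are calligraphic. For a set $\mathcal{S}$, its indicator vector is $\mathbf{1}_{\mathcal{S}}$, and $x(\mathcal{S}):=\sum_{t\in\mathcal{S}}x(t)$. The unit vectors are $\mathbf{e}_i$, and $\mathcal{U}$ is the Euclidean unit ball. Throughout, $T\ge2$ and $\tau:=(11T)^{-5}$.

## II. The Inscribed Ellipsoid Method

Let $\mathcal{K}\subseteq[-1,1]^m$, with $m\le T$, be a rational polytope that has $\mathbf{0}$ in its interior. Define

$$D(\mathcal{K}):=\max\{|\det\mathbf{A}|:\ \mathbf{c}+\mathbf{A}\mathcal{U}\subseteq\mathcal{K}\ \text{for some }\mathbf{c}\}.$$

Hadamard's inequality gives $D(\mathcal{K})\le1$. A *frame* is a rational pair $(\mathbf{c},\mathbf{A})$ with $\mathbf{c}+\mathbf{A}\mathcal{U}\subseteq\mathcal{K}$ and $|\det\mathbf{A}|\ge0.99D(\mathcal{K})$. A frame can be computed deterministically in time polynomial in the encoding length of the inequalities of $\mathcal{K}$ [14].

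Given a frame, call a vector $\mathbf{a}$ *narrow* if $\|\mathbf{A}^\top\mathbf{a}\|_2<1/(20T)$. Call $\mathbf{z}=\mathbf{c}+\mathbf{A}\mathbf{u}$ a *probe* if $\|\mathbf{u}\|_2\le1/(100T)$. The next lemma is a version of the estimates of Tarasov, Khachiyan, and Erlikh [15].

**Lemma 1.** *(i) If $\mathbf{a}$ is narrow, then $|\mathbf{a}^\top\mathbf{v}|<1$ for all $\mathbf{v}\in\mathcal{K}$. (ii) If a polytope $\mathcal{K}'\subseteq\mathcal{K}$ misses a probe, then $D(\mathcal{K}')\le0.91D(\mathcal{K})$.*

*Proof.* (i) Use affine coordinates in which $\mathbf{c}=\mathbf{0}$ and $\mathbf{A}=\mathbf{I}$. For $\mathbf{v}\in\mathcal{K}$ and $\epsilon=1/(2T)$, the set $(1-\epsilon)\mathcal{U}+\epsilon[\mathbf{0},\mathbf{v}]$ lies in $\mathcal{K}$. It contains an ellipsoid with $m-1$ semiaxes $1-\epsilon$ and one semiaxis $1-\epsilon+\epsilon\|\mathbf{v}\|_2/2$. Hence $\|\mathbf{v}\|_2/(8T)\le1/0.99$. In the original coordinates this gives $\mathcal{K}\subseteq\mathbf{c}+9T\mathbf{A}\mathcal{U}$. Since $\mathbf{0}\in\mathcal{K}$, it follows that $|\mathbf{a}^\top\mathbf{v}|\le18T\|\mathbf{A}^\top\mathbf{a}\|_2<1$.

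(ii) Let $\mathbf{z}$ be the probe. The ellipsoid $\mathcal{E}_1=\mathbf{z}+(1-\frac1{100T})\mathbf{A}\mathcal{U}$ lies in $\mathcal{K}$ and has determinant at least $0.98D(\mathcal{K})$. Let $\mathcal{E}_2\subseteq\mathcal{K}'$ be a full-dimensional ellipsoid. It suffices to bound the product of the two determinants by $\frac89D(\mathcal{K})^2$.

This bound is affine invariant. We may therefore assume that $\mathcal{E}_1=-\mathbf{g}+\boldsymbol{\Delta}^{-1}\mathcal{U}$ and $\mathcal{E}_2=\mathbf{g}+\boldsymbol{\Delta}\mathcal{U}$, where $\boldsymbol{\Delta}$ is diagonal with smallest diagonal entry $\delta>0$. The product is then 1. Averaging the two ellipsoids shows that $\frac12(\boldsymbol{\Delta}+\boldsymbol{\Delta}^{-1})\mathcal{U}\subseteq\mathcal{K}$. If $\delta^2\le1/2$, then $D(\mathcal{K})^2\ge(\delta+\delta^{-1})^2/4\ge9/8$.

Suppose that $\delta^2>1/2$. The support function $\psi\ge0$ of $\mathcal{K}$ satisfies

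$$(\psi(\mathbf{v})-\mathbf{g}^\top\mathbf{v})(\psi(\mathbf{v})+\mathbf{g}^\top\mathbf{v})\ge\|\boldsymbol{\Delta}\mathbf{v}\|_2\|\boldsymbol{\Delta}^{-1}\mathbf{v}\|_2\ge\|\mathbf{v}\|_2^2.$$

Thus $\mathcal{K}\supseteq(\mathbf{I}+\mathbf{g}\mathbf{g}^\top)^{1/2}\mathcal{U}$. Because $-\mathbf{g}\notin\mathcal{E}_2$, we have $\|\mathbf{g}\|_2\ge\delta/2$, and so $D(\mathcal{K})^2\ge1+\delta^2/4\ge9/8$. □

Probes will have to stay away from given hyperplanes. This is arranged by an algorithmic form of Bang's plank argument [16].

**Lemma 2.** *Let $\mathcal{A}$ be a set of at most $T^2$ integer vectors with $\|\mathbf{a}\|_1\le2$, none of them narrow. A probe $\mathbf{z}$ with $|\mathbf{a}^\top\mathbf{z}|\ge\tau$ for all $\mathbf{a}\in\mathcal{A}$ can be found in polynomial time.*

*Proof.* Put $\eta=1/(200T^3)$. For signs $\epsilon_{\mathbf{a}}=\pm1$, define

$$\mathbf{u}=\eta\sum_{\mathbf{a}}\epsilon_{\mathbf{a}}\mathbf{A}^\top\mathbf{a},\qquad \Psi=\|\mathbf{u}\|_2^2+2\eta\sum_{\mathbf{a}}\epsilon_{\mathbf{a}}\mathbf{a}^\top\mathbf{c}.$$

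Since $\mathcal{K}\subseteq[-1,1]^m$, both $\|\mathbf{A}^\top\mathbf{a}\|_2$ and $|\mathbf{a}^\top\mathbf{c}|$ are at most 2. Hence $\mathbf{z}=\mathbf{c}+\mathbf{A}\mathbf{u}$ is a probe and $|\Psi|\le1$. Flipping $\epsilon_{\mathbf{a}}$ changes $\Psi$ by

$$4\eta\left(\eta\|\mathbf{A}^\top\mathbf{a}\|_2^2-\epsilon_{\mathbf{a}}\mathbf{a}^\top\mathbf{z}\right)\ge4\eta\left(2\tau-|\mathbf{a}^\top\mathbf{z}|\right).$$

While some $\mathbf{a}$ has $|\mathbf{a}^\top\mathbf{z}|<\tau$, flip its sign. Each flip gains more than $4\eta\tau$, so there are at most $1/(2\eta\tau)$ flips. □

Cuts are rounded so that the numerical data never enter $\mathcal{K}$. Fix a rational margin $\sigma\in(0,1)$ and put $\rho=\sigma/(8T)$. Given $\mathbf{b}\in[-1,1]^m$, round its entries toward zero to multiples of $\rho$, and call the result $\mathbf{q}$. The *$\sigma$-cut by $\mathbf{b}$* is

$$\mathcal{K}^+:=\{\mathbf{v}\in\mathcal{K}:\ \mathbf{q}^\top\mathbf{v}\le\sigma/2\}.$$

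**Lemma 3.** *Suppose that $[-\rho,\rho]^m\subseteq\mathcal{K}$ and that $\mathbf{b}^\top\mathbf{z}\ge\sigma$ for a probe $\mathbf{z}$. Then $D(\mathcal{K}^+)\le0.91D(\mathcal{K})$. Moreover, $\mathcal{K}^+$ contains $[-\rho,\rho]^m$ and every $\mathbf{v}\in\mathcal{K}$ with $\mathbf{b}^\top\mathbf{v}\le\sigma/4$.*

*Proof.* On $\mathcal{K}$ we have $|(\mathbf{q}-\mathbf{b})^\top\mathbf{v}|\le\sigma/8$, and on $[-\rho,\rho]^m$ we have $\mathbf{q}^\top\mathbf{v}\le\sigma/8$. These bounds give both inclusions. They also show that $\mathbf{z}\notin\mathcal{K}^+$, so Lemma 1(ii) applies. □

## III. Vehicle Charging with Rankings

Consider $N$ vehicles and the slots $\mathcal{T}=\{1,\ldots,T\}$. As in [2], vehicle $n$ has an energy request $B_n$, rate limits $\bar{\mathbf{p}}_n$, and the nonempty feasible set

$$\mathcal{P}_n=\{\mathbf{p}_n:\ p_n(\mathcal{T})=B_n,\ \mathbf{0}\le\mathbf{p}_n\le\bar{\mathbf{p}}_n\}.$$

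Given a ranking $\pi=(t_1,\ldots,t_T)$, the vehicle fills the slots in that order until its request is met. Call this response $\mathbf{s}_n^\pi$, and let $\mathbf{s}^\pi=\sum_n\mathbf{s}_n^\pi$.

In each round of a *ranking protocol*, the aggregator broadcasts one ranking $\pi$ and receives the exact sum $\mathbf{s}^\pi$. At the end it announces convex weights $\gamma_k$ on rankings $\pi_k$ that all vehicles have answered. Vehicle $n$ then charges by

$$\mathbf{p}_n=\sum_k\gamma_k\mathbf{s}_n^{\pi_k}\in\mathcal{P}_n.\tag{1}$$

The synchronous scheme of [2], started from a response, has this form.

The function $f(\mathcal{S})=\sum_n\min\{B_n,\bar p_n(\mathcal{S})\}$ is submodular with $f(\emptyset)=0$. Every aggregate profile lies in its base polytope

$$\mathcal{B}=\{\mathbf{x}:\ x(\mathcal{T})=f(\mathcal{T}),\ x(\mathcal{S})\le f(\mathcal{S})\ \ \forall\mathcal{S}\subseteq\mathcal{T}\},\tag{2}$$

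and $s^\pi(\{t_1,\ldots,t_j\})=f(\{t_1,\ldots,t_j\})$ for all $j$. For an arbitrary submodular $f$ with $f(\emptyset)=0$, take these equations as the definition of $\mathbf{s}^\pi$.

By Edmonds' theorem [5], $\mathbf{s}^\pi$ lies in $\mathcal{B}$ and maximizes $\mathbf{w}^\top\mathbf{s}$ over $\mathcal{B}$ whenever $\mathbf{w}$ is nonincreasing along $\pi$. For $\mathbf{x}\in\mathcal{B}$ with slack $h(\mathcal{S}):=f(\mathcal{S})-x(\mathcal{S})$, summation by parts then gives

$$\max_{\mathbf{s}\in\mathcal{B}}\mathbf{w}^\top(\mathbf{s}-\mathbf{x})=\int_{\mathbb{R}}h(\{t:w(t)>\theta\})\,d\theta.\tag{3}$$

Call a set *tight* if its slack is zero. By (3), $\mathbf{x}$ minimizes a linear function over $\mathcal{B}$ exactly when all sublevel sets of its coefficient vector are tight.

**Theorem 1.** *Let $f$ be submodular with $f(\emptyset)=0$, and let $\mathbf{x}\in\mathbb{R}^T$. A deterministic ranking protocol with $\mathcal{O}(T\log T)$ rounds returns either a constraint of (2) violated by $\mathbf{x}$, or convex weights on at most $T$ rankings with $\mathbf{x}=\sum_k\gamma_k\mathbf{s}^{\pi_k}$. The implied constant is absolute, and the aggregator runs in strongly polynomial time.*

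For optimal charging, let $C_t:\mathbb{R}\to\mathbb{R}$ be convex costs, which absorb any base load. Let $\underline{\mathbf{x}}\le\bar{\mathbf{x}}$ be finite load limits, and consider

$$\min_{\mathbf{x}}\ \sum_{t\in\mathcal{T}}C_t(x(t))\quad\text{s. to}\quad\mathbf{x}\in\mathcal{B},\ \ \underline{\mathbf{x}}\le\mathbf{x}\le\bar{\mathbf{x}}.\tag{4}$$

If no limits are imposed, use the redundant ones $f(\mathcal{T})-f(\mathcal{T}\setminus\{t\})\le x(t)\le f(\{t\})$. The $T$ cyclic shifts of one ranking reveal them.

**Theorem 2.** *If (4) is feasible, a deterministic ranking protocol with $\mathcal{O}(T\log T)$ rounds writes an exact minimizer as a convex combination of at most $T$ responses. For quadratic or linear costs, the aggregator runs in strongly polynomial time. For other costs, it is assumed to evaluate the curve of Section IV-C and solve the associated scalar equations exactly.*

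Theorem 2 includes the charging problem of [2]. Both theorems also cover lossless storage and vehicle-to-grid devices. Their feasible sets are generalized polymatroids [6], which become base polytopes when one cost-free slot is added [17].

Outside charging, Theorem 1 decomposes any point of a base polytope with $\mathcal{O}(T^2\log T)$ function evaluations. For a matroid on $T$ elements, it uses $\mathcal{O}(T^2\log T)$ independence tests.

## IV. Exact Charging Schedulers

### A. Merging Time Slots

The basic routine maintains a partition of $\mathcal{T}$ into $m$ *classes* and a polytope $\mathcal{K}$ with one coordinate per class. Each round orders the classes as $\mathcal{C}_1,\ldots,\mathcal{C}_m$, with prefixes $\mathcal{Q}_j=\mathcal{C}_1\cup\cdots\cup\mathcal{C}_j$, and broadcasts a ranking that lists them in this order. After the response $\mathbf{s}$ arrives, a rule supplies a *reference profile* $\hat{\mathbf{x}}$. The residual $\mathbf{r}=\mathbf{s}-\hat{\mathbf{x}}$ must satisfy

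$$r(\mathcal{Q}_j)\ge0\ \ \text{for all }j,\qquad r(\mathcal{T})=0.\tag{5}$$

Sections IV-B and IV-C use two different rules.

**Algorithm 1** Slot merging

1. Start with singleton classes, $\mathcal{K}=[-1,1]^T$, and a forest on $\mathcal{T}$ without edges.
2. Compute a frame of $\mathcal{K}$.
3. If $\mathbf{e}_i-\mathbf{e}_j$ is narrow for some $i\ne j$, join a slot of class $i$ to a slot of class $j$ by a forest edge. Merge the two classes, restrict $\mathcal{K}$ to $v_i=v_j$, drop coordinate $j$, and go to step 2.
4. Apply Lemma 2 to all $\mathbf{e}_i-\mathbf{e}_j$ with $i\ne j$ to get a probe $\mathbf{z}$. Number the classes by decreasing $z_j$.
5. Broadcast the ranking, and form $\mathbf{r}$ and $M=\max_jr(\mathcal{Q}_j)$. If $M=0$, stop.
6. Apply the $\tau$-cut by $\mathbf{b}$, where $b_j=r(\mathcal{C}_j)/M$, and go to step 2.

**Proposition 1.** *Under (5), Algorithm 1 stops after $\mathcal{O}(T\log T)$ rounds, and its last residual sums to zero on every final class. If a set $\mathcal{S}$ satisfies $r(\mathcal{S})\le\tau M/4$ in every round before a given moment, then $\mathcal{S}$ is a union of classes at that moment.*

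*Proof.* In step 6, all $r(\mathcal{Q}_j)$ lie in $[0,M]$, so $\mathbf{b}\in[-1,1]^m$. Summation by parts gives

$$\mathbf{b}^\top\mathbf{z}=\frac1M\sum_{j<m}r(\mathcal{Q}_j)(z_j-z_{j+1})\ge\tau.$$

Lemma 3 therefore applies with $\rho=\tau/(8T)$. Merges also preserve the inclusion $[-\rho,\rho]^m\subseteq\mathcal{K}$, so $D(\mathcal{K})\ge\rho^T$ throughout.

Suppose that a merge turns $\mathcal{K}$ into $\mathcal{K}'$. Let $\mathbf{P}:\mathbb{R}^{m-1}\to\mathbb{R}^m$ duplicate the merged coordinate, so that $|\det[\mathbf{P}\ \ \mathbf{e}_j]|=1$. By convexity,

$$\mathcal{K}\supseteq\left(1-\tfrac1m\right)\mathbf{P}\mathcal{K}'+\tfrac{\rho}{m}[-\mathbf{e}_j,\mathbf{e}_j].$$

An ellipsoid in $\mathcal{K}'$ with matrix $\mathbf{A}'$ thus gives one in $\mathcal{K}$ with matrix $[(1-\frac1m)\mathbf{P}\mathbf{A}'\ \ \frac{\rho}{m}\mathbf{e}_j]$. Hence $D(\mathcal{K}')\le(3T/\rho)D(\mathcal{K})$.

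There are fewer than $T$ merges. After $k$ cuts we have $\rho^T\le0.91^k(3T/\rho)^T$, and so $k\le11T\ln(3T/\rho^2)$. At termination, $M=0$ and (5) force all class sums of $\mathbf{r}$ to vanish.

For the last claim, we show by induction that $\mathcal{S}$ is a union of classes whose indicator $\mathbf{v}\in\{0,1\}^m$ lies in $\mathcal{K}$. This holds initially. A cut retains $\mathbf{v}$, because $\mathbf{b}^\top\mathbf{v}=r(\mathcal{S})/M\le\tau/4$. At a merge, Lemma 1(i) gives $|v_i-v_j|<1$, so $v_i=v_j$. □

### B. Exact Disaggregation

Run Algorithm 1 with $\hat{\mathbf{x}}=\mathbf{x}$ in every round, and write $h(\mathcal{S})=f(\mathcal{S})-x(\mathcal{S})$. Then $r(\mathcal{Q}_j)=h(\mathcal{Q}_j)$, so any failure of (5) exhibits a violated constraint of (2).

Suppose that no failure occurs. Every residual satisfies $r(\mathcal{S})\le h(\mathcal{S})$ for all $\mathcal{S}$. By Proposition 1, a set with $h(\mathcal{S})<0$ would be a union of final classes, and the last residual would give $0=r(\mathcal{S})<0$. Hence $\mathbf{x}\in\mathcal{B}$, and the prefixes of the final class order are tight.

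Let the forest have edges $\{t_\ell,t'_\ell\}$ for $\ell=1,\ldots,J$. If $J=0$, the last response equals $\mathbf{x}$, so assume $J\ge1$. For each edge define the following.

- The weight $\mu_\ell$ is the least value of $M$ in the rounds before edge $\ell$ was created.
- The sets $\mathcal{Q}_{\ell,j}$ are the prefixes in a round attaining that least value.
- The set $\mathcal{S}_\ell$ is the component of $t_\ell$ in the final forest after edge $\ell$ is deleted.

Proposition 1 rules out a merge before the first round, so $0<\mu_\ell<\infty$. Define a vector $\mathbf{w}_0$ and a $T\times J$ matrix $\mathbf{L}$ by

$$\mathbf{w}_0=\frac1{2T^2}\sum_{\ell,j}\frac{\mathbf{1}_{\mathcal{Q}_{\ell,j}}}{\mu_\ell},\qquad\mathbf{L}\mathbf{v}=\frac1{2T^2}\sum_\ell v_\ell\frac{\mathbf{1}_{\mathcal{S}_\ell}}{\mu_\ell}.$$

Also define the seminorm

$$\|\mathbf{w}\|_*=\frac\tau4\max_\ell\mu_\ell|w(t_\ell)-w(t'_\ell)|.$$

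The weights $\mu_\ell$ may differ by arbitrarily large factors. The next lemma shows that they capture the shape of $\mathcal{B}$ around $\mathbf{x}$ at all these scales.

**Lemma 4.** *For all $\mathbf{w}\in\mathbb{R}^T$ and all $\mathbf{r}\in\mathcal{B}-\mathbf{x}$,*

$$\max_{\mathbf{s}\in\mathcal{B}}\mathbf{w}^\top(\mathbf{s}-\mathbf{x})\ge\|\mathbf{w}\|_*,\tag{6}$$

$$\mathbf{w}_0^\top\mathbf{r}+\|\mathbf{L}^\top\mathbf{r}\|_1\le1.\tag{7}$$

*Proof.* Suppose that $h(\mathcal{S})\le\tau\mu_\ell/4$. Then $\mathcal{S}$ meets the condition of Proposition 1 in every round before edge $\ell$ was created. It is therefore a union of classes just after that merge, and it does not separate $t_\ell$ from $t'_\ell$. Consequently, the integrand in (3) exceeds $\tau\mu_\ell/4$ whenever $\theta$ lies strictly between $w(t_\ell)$ and $w(t'_\ell)$. It is nonnegative elsewhere, which proves (6).

In the round attaining $\mu_\ell$, every class is connected by edges older than $\ell$. Thus $\mathcal{S}_\ell$ is a union of those classes, and

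$$\mathbf{1}_{\mathcal{S}_\ell}=\sum_j\chi_{\ell,j}\mathbf{1}_{\mathcal{Q}_{\ell,j}}\quad\text{with }\chi_{\ell,j}\in\{0,\pm1\}.$$

For $\mathbf{v}\in[-1,1]^J$ it follows that

$$(\mathbf{w}_0+\mathbf{L}\mathbf{v})^\top\mathbf{r}=\sum_{\ell,j}\frac{1+v_\ell\chi_{\ell,j}}{2T^2}\cdot\frac{r(\mathcal{Q}_{\ell,j})}{\mu_\ell}.$$

There are at most $T^2$ terms. Each first factor lies in $[0,T^{-2}]$, and $r(\mathcal{Q}_{\ell,j})\le h(\mathcal{Q}_{\ell,j})\le\mu_\ell$. The sum is therefore at most 1, and maximizing over $\mathbf{v}$ gives (7). □

From now on let $\sigma=\tau^2/(24T^2)$. For $\mathbf{z}\in\mathbb{R}^J$, let $\pi(\mathbf{z})$ list the final classes in their final order, with the slots of each class sorted by nonincreasing entries of $\mathbf{w}_0+\mathbf{L}\mathbf{z}/\sigma$. The response to this ranking has a margin that does not depend on the data.

**Proposition 2.** *If $\|\mathbf{z}\|_\infty\ge\tau$, then $\mathbf{r}=\mathbf{s}^{\pi(\mathbf{z})}-\mathbf{x}$ sums to zero on each final class, and*

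$$\mathbf{z}^\top\mathbf{L}^\top\mathbf{r}\ge\sigma\left(1+\|\mathbf{L}^\top\mathbf{r}\|_1\right).\tag{8}$$

*Proof.* The class sums vanish because the final prefixes are tight.

Edge $\ell$ is the only forest edge with exactly one end in $\mathcal{S}_\ell$. Therefore $\|\mathbf{L}\mathbf{z}\|_*=\tau\|\mathbf{z}\|_\infty/(8T^2)\ge3\sigma$. Inequalities (6) and (7) give $\|\mathbf{w}_0\|_*\le1$. Hence $\mathbf{w}=\mathbf{w}_0+\mathbf{L}\mathbf{z}/\sigma$ has $\|\mathbf{w}\|_*\ge2$.

Add a suitable constant to $\mathbf{w}$ on each final class, so that the result $\mathbf{w}'$ is nonincreasing along $\pi(\mathbf{z})$. This changes neither the seminorm nor the inner product with $\mathbf{r}$. Edmonds' theorem and (6) then yield

$$\mathbf{w}^\top\mathbf{r}=(\mathbf{w}')^\top\mathbf{r}\ge\|\mathbf{w}'\|_*\ge2.$$

Subtracting (7) proves (8). □

In particular, $\mathbf{L}^\top\mathbf{r}\neq\mathbf{0}$, so the second pass is well defined.

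**Algorithm 2** Collecting responses around $\mathbf{x}$

1. Set $\mathcal{K}=[-1,1]^J$.
2. Compute a frame of $\mathcal{K}$. If every $\mathbf{e}_\ell$ is narrow, stop.
3. Apply Lemma 2 to one $\mathbf{e}_\ell$ that is not narrow, and let $\mathbf{z}$ be the probe.
4. Broadcast $\pi(\mathbf{z})$, and form $\mathbf{r}=\mathbf{s}^{\pi(\mathbf{z})}-\mathbf{x}$.
5. Apply the $\sigma$-cut by $\mathbf{b}=\mathbf{L}^\top\mathbf{r}/\|\mathbf{L}^\top\mathbf{r}\|_1$, and go to step 2.

*Proof of Theorem 1.* Run Algorithm 1 as above. Unless it finds a violated constraint or $J=0$, continue with Algorithm 2. By (8), each cut satisfies Lemma 3 with $\rho=\sigma/(8T)$. After $k$ cuts we have $\rho^T\le0.91^k$, so there are $\mathcal{O}(T\log T)$ rounds.

Let $\mathbf{b}_k$ be the cut vectors of Algorithm 2 and $\mathbf{q}_k$ their roundings. At termination, Lemma 1(i) gives $\mathcal{K}\subseteq(-1,1)^J$. Every point on the boundary of the cube therefore violates a cut, that is,

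$$\max_k\mathbf{q}_k^\top\mathbf{v}\ge\tfrac\sigma2\|\mathbf{v}\|_\infty\quad\text{for all }\mathbf{v}.$$

Thus each vector $\pm\frac\sigma2\mathbf{e}_\ell$ is a convex combination of the $\mathbf{q}_k$, and linear programming finds the weights.

Apply the same weights to the $\mathbf{b}_k$. This produces the columns of two matrices $\frac\sigma2(\pm\mathbf{I}+\mathbf{E}_\pm)$, where the entries of $\mathbf{E}_\pm$ have magnitude at most $2\rho/\sigma=1/(4T)$. The induced infinity norms of $\mathbf{E}_\pm$ are at most $1/4$. Hence

$$(\mathbf{I}+\mathbf{E}_+)\boldsymbol{\xi}+(-\mathbf{I}+\mathbf{E}_-)\mathbf{1}=\mathbf{0}$$

has a unique solution, and $\|\boldsymbol{\xi}-\mathbf{1}\|_\infty\le\frac43\cdot\frac12<1$. In particular, $\boldsymbol{\xi}$ is positive.

A nontrivial nonnegative combination of the $\mathbf{b}_k$ therefore vanishes. Rescaling it gives convex weights $\gamma_k$ for which $\bar{\mathbf{r}}=\sum_k\gamma_k\mathbf{s}^{\pi_k}-\mathbf{x}$ satisfies $\mathbf{L}^\top\bar{\mathbf{r}}=\mathbf{0}$. So $\bar{\mathbf{r}}$ sums to zero on the $J$ sets $\mathcal{S}_\ell$ and, by Proposition 2, on the $T-J$ final classes. The indicators of these $T$ sets are linearly independent, as taking differences across forest edges shows. Thus $\bar{\mathbf{r}}=\mathbf{0}$. Since $\dim\mathcal{B}\le T-1$, the usual Carathéodory elimination leaves at most $T$ positive weights.

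For the running time, every polytope $\mathcal{K}$ has $\mathcal{O}(T\log T)$ inequalities whose coefficients have $\mathcal{O}(\log T)$ bits. Frames, probes, and the linear programs over the $\mathbf{q}_k$ thus take time polynomial in $T$. Each rounding is a binary search with $\mathcal{O}(\log T)$ comparisons. The remaining operations on the data are the explicit formulas above, sorting, and Gaussian elimination, all of which are strongly polynomial [7]. □

### C. Optimal Charging with Time-Varying Costs

To prove Theorem 2, it remains to find an optimal aggregate profile. The argument rests on the description of such profiles by a chain of tight sets, due to Fujishige and Groenevelt [17], [18].

For a price $\lambda$, let $[y_t^-(\lambda),y_t^+(\lambda)]$ be the set of minimizers of $C_t(v)-\lambda v$ over $[\underline x(t),\bar x(t)]$. If $\lambda<\lambda'$, then $\mathbf{y}^+(\lambda)\le\mathbf{y}^-(\lambda')$.

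For each $\theta\in[\underline x(\mathcal{T}),\bar x(\mathcal{T})]$, consider minimizing the cost within the load limits subject only to $x(\mathcal{T})=\theta$. Let $\lambda(\theta)$ be a Lagrange multiplier of this constraint. Let $\mathbf{y}_\theta$ be the point with entry sum $\theta$ on the segment from $\mathbf{y}^-(\lambda(\theta))$ to $\mathbf{y}^+(\lambda(\theta))$. Both $\lambda(\theta)$ and $\mathbf{y}_\theta$ are nondecreasing in $\theta$. Since its entries sum to $\theta$, the curve $\mathbf{y}_\theta$ is also continuous.

Extend this curve beyond its endpoints $\underline{\mathbf{x}}$ and $\bar{\mathbf{x}}$ with slope $1/T$ in every entry. Each map $\theta\mapsto y_\theta(t)$ is then continuous, nondecreasing, and onto $\mathbb{R}$.

**Lemma 5.** *If (4) is feasible, it has a minimizer $\mathbf{x}^*$ with levels $\theta_t^*$ such that $x^*(t)=y_{\theta_t^*}(t)$ and every set $\mathcal{S}_\theta^*=\{t:\theta_t^*\le\theta\}$ is tight.*

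*Proof.* Let $G_t$ be the convex conjugate of $\theta\mapsto\int_0^\theta y_v(t)\,dv$. It is finite, and $\partial G_t(x)=\{\theta:y_\theta(t)=x\}$. Let $\mathbf{x}^*$ minimize $\sum_tG_t(x(t))$ over $\mathcal{B}$. There are subgradients $\theta_t^*\in\partial G_t(x^*(t))$ such that $\mathbf{x}^*$ minimizes $\sum_t\theta_t^*x(t)$ over $\mathcal{B}$. By (3), the sets $\mathcal{S}_\theta^*$ are tight.

Suppose that $\mathcal{V}=\{t:\theta_t^*>\bar x(\mathcal{T})\}$ is nonempty. Its complement is tight, so every $\mathbf{x}\in\mathcal{B}$ has $x(\mathcal{V})\ge x^*(\mathcal{V})>\bar x(\mathcal{V})$. This contradicts feasibility. Symmetrically, no level is below $\underline x(\mathcal{T})$.

Hence $x^*(t)$ minimizes $C_t(v)-\lambda(\theta_t^*)v$ within the load limits. Because $\lambda$ is nondecreasing, the sublevel sets of the prices $\lambda(\theta_t^*)$ are tight. So $\mathbf{x}^*$ also minimizes $\sum_t\lambda(\theta_t^*)x(t)$ over $\mathcal{B}$. Adding these two statements proves optimality. □

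The reference rule is the minimum lower sets procedure of isotonic regression [19]. Given the ordered classes and the response $\mathbf{s}$, find for each $j$ the largest solution $\theta$ of

$$y_\theta(\mathcal{Q}_j)=s(\mathcal{Q}_j).\tag{9}$$

Take an index $j$ whose solution is smallest, and assign that value as the level $\hat\theta_t$ of every $t\in\mathcal{Q}_j$. Delete these slots and repeat on the remaining classes. Finally, set $\hat x(t)=y_{\hat\theta_t}(t)$.

At the chosen level, the left side of (9) is at most the right side for every prefix, with equality for the deleted one. Thus (5) holds. Subtracting that equality from the later inequalities shows that successive levels are nondecreasing. Every set $\hat{\mathcal{S}}_\theta=\{t:\hat\theta_t\le\theta\}$ is therefore a union of initial deleted blocks, and $\hat x(\hat{\mathcal{S}}_\theta)=f(\hat{\mathcal{S}}_\theta)$.

**Proposition 3.** *With this rule, the last reference profile of Algorithm 1 is $\mathbf{x}^*$.*

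*Proof.* In any round, put $\boldsymbol{\delta}=\hat{\mathbf{x}}-\mathbf{x}^*$. Since $\mathbf{x}^*\in\mathcal{B}$, we have $\delta(\hat{\mathcal{S}}_\theta)\ge0$. Monotonicity of the curve makes $\boldsymbol{\delta}$ nonnegative on $\mathcal{S}_\theta^*\setminus\hat{\mathcal{S}}_\theta$ and nonpositive on $\hat{\mathcal{S}}_\theta\setminus\mathcal{S}_\theta^*$. Tightness gives $s(\mathcal{S}_\theta^*)\le x^*(\mathcal{S}_\theta^*)$. Therefore

$$r(\mathcal{S}_\theta^*)\le-\delta(\mathcal{S}_\theta^*)=-\delta(\hat{\mathcal{S}}_\theta)-\sum_{t\in\mathcal{S}_\theta^*\triangle\hat{\mathcal{S}}_\theta}|\delta(t)|\le0.\tag{10}$$

By Proposition 1, each $\mathcal{S}_\theta^*$ is a union of final classes, so $r(\mathcal{S}_\theta^*)=0$ in the last round.

If $\hat\theta_t\ne\theta_t^*$ in that round, apply (10) with $\theta=\min\{\hat\theta_t,\theta_t^*\}$ to get $\delta(t)=0$. If the two levels agree, then $\delta(t)=0$ by definition. □

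*Proof of Theorem 2.* Propositions 1 and 3 give $\mathbf{x}^*$ in $\mathcal{O}(T\log T)$ rounds, and Theorem 1 disaggregates it.

For quadratic or linear costs, $\mathbf{y}_\theta$ is piecewise linear with $\mathcal{O}(T)$ pieces. Its breakpoints are computed from the prices $C_t'(\underline x(t))$ and $C_t'(\bar x(t))$, and (9) is solved by scanning the pieces. Each reference profile depends only on the curve and on the current classes and response, so the numbers do not grow from round to round. □

### D. Asynchronous Updates

Suppose that in each round every vehicle hears the ranking and can deliver its reply with probability $\alpha>0$, independently over vehicles and rounds. Assume that replies are acknowledged and counted, and that $N$ is known.

The aggregator repeats each ranking until every vehicle has contributed exactly once, and it delivers the final weights in the same way. Let $\beta$ be the expected maximum of $N$ independent geometric variables with parameter $\alpha$. Comparison with exponential variables gives $\beta\le1+(1+\ln N)/\alpha$. Each ranking takes $\beta$ rounds on average. The protocols of Theorems 1 and 2 thus remain exact and use $\mathcal{O}(\beta T\log T)$ rounds in expectation.

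## V. A Lower Bound

The following bound concerns protocols that end with common weights, as in (1).

**Proposition 4.** *For every $N$ and $T$, there is a fleet for which any ranking protocol that always ends with the exact minimizer of $\sum_tx(t)^2$ needs at least $T$ rounds. Under the losses of Section IV-D, it needs at least $\beta T$ rounds in expectation. Both bounds hold even if the optimal load is known in advance.*

*Proof.* Take $B_n=1$ and $\bar{\mathbf{p}}_n=\mathbf{1}$ for all $n$. The unique optimal load is $(N/T)\mathbf{1}$, while a ranking that starts with slot $t$ has response $N\mathbf{e}_t$. For every $t$, all vehicles must therefore answer a ranking that starts with $t$. This proves the first bound.

A ranking is chosen before the losses of its round occur. The loss patterns of successive broadcasts starting with $t$ are thus independent and identically distributed. On average, $\beta$ such broadcasts are needed to reach every vehicle. Summing over $t$ proves the second bound. □

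For general submodular functions, a linear bound holds even without the requirement (1), since finding a minimizing set already takes $\Omega(T)$ greedy calls [20].

## VI. Conclusions

Broadcast rankings and summed greedy responses suffice to schedule a fleet exactly. For disaggregation and for separable convex costs, the worst-case number of rounds lies between $T$ and $\mathcal{O}(T\log T)$, regardless of the fleet size and the data. The constants in the analysis are large, and no claim is made about performance at practical horizons. This paper leaves open whether the logarithmic factor can be removed, and whether a nearly linear bound holds under voltage constraints or costs that couple different slots.
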